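\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\spec}{\operatorname{sp}}
\newcommand{\Conv}{\operatorname{Conv}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\begin{center}
{\large\bf Generalized spectrum for measurable coefficients:\\
the unavoidable points in dimension three and higher}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vskip24pt

{\bf Abstract.}
For a continuous symmetric tensor $K$, the spectrum of the Dirichlet problem
$\nabla\cdot K\nabla u=\lambda\triangle u$ is the convex hull of the
eigenvalues of the matrices $K(\bm x)$. We consider bounded measurable real
symmetric tensors on a bounded domain in $\R^d$, $d\ge3$, and determine
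exactly which spectral points are forced by the set of values of $K$. They
are the numbers lying between the extreme eigenvalues of a single matrix from
the essential range of $K$. Any one other number can be removed from the
spectrum by changing $K$ on a set of arbitrarily small measure, without
changing the essential range. In particular, for $d\ge 3$ there are
measurable coefficients $\sigma$ taking exactly the two values $1$ and $-1$
for which $\nabla\cdot\sigma\nabla$ is an isomorphism of $H_0^1$ onto $H^{-1}$.

\section{Introduction}

The speed of a Krylov method for a discretized symmetric elliptic problem is
governed by the whole spectrum of the preconditioned matrix. When the
Laplacian is the preconditioner, the individual eigenvalues can be localized
in terms of the coefficient~\cite{G,LPZ}. The model for such results is the
operator $\triangle^{-1}\nabla\cdot K\nabla$. For a continuous scalar
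coefficient, its spectrum contains all values of the coefficient~\cite{NTH}.
For a continuous symmetric tensor, the spectrum is the convex hull of the
eigenvalues of the matrices $K(\bm x)$. This formula is due to Gergelits,
Nielsen, and Strako\v s in two dimensions~\cite{GNS,NS}, and
Pultarov\'a~\cite{P} carried it over to three dimensions. One step of the
planar proof, the extension of a local eigenfunction by zero, was recently
found to be invalid and was repaired in~\cite{BNS}. The same step occurs
in~\cite[Lemma~2.3]{P}, and we do not rely on it. The paper~\cite{P} closes
by asking, among other things, what happens for piecewise constant $K$.

If $K$ is discontinuous, there may be gaps between its values, and interfaces
produce spectrum in these gaps. Suppose that $K$ is scalar with two values and
that $\lambda$ is their midpoint. Then $K-\lambda$ has opposite values on the
two sides of the interface, which is the classical ill-posed case of a
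sign-changing problem~\cite{BCC}. The midpoint corresponds to the spectral
parameter $0$ of the Neumann--Poincar\'e operator. This parameter lies in the
essential spectrum for every bounded domain in $\R^2$ or $\R^3$ whose boundary
is connected and is locally Lipschitz outside a set of zero
capacity~\cite{J}. One might therefore expect that certain points of the gaps
belong to the spectrum for every geometry. We prove that for $d\ge3$ there is
no such point, for scalar and for tensor coefficients alike. This gives the
exact set of points common to the spectra of all coefficients with a given
essential range. It also gives a necessary and sufficient condition for the
convex hull formula to hold for all of them.

The construction uses three known ideas. These are neutral coated spheres and
ellipsoids~\cite{HS,T}, see~\cite[Chapter~7]{M}; test functions obtained by
reflection across an interface ($T$-coercivity)~\cite{BCC}; and the
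elimination of an auxiliary material through infinitely many scales, as in
Milton's realization of the coherent potential approximation~\cite{M85}. Our
task is to make the elimination work without coercivity.

The next section begins with the notation and the main result,
Theorem~\ref{t1}. Its first part is elementary and is proved in
Lemma~\ref{lem:incl}. Its second part is the contribution of this paper and
is proved in Lemmas~\ref{lem:layer}--\ref{lem:final}. We end with a short
discussion.

\section{Characterization of the unavoidable spectrum}

\subsection{Notation}

Throughout, $\Omega\subset\R^d$ is a bounded domain and $d\ge3$. No regularity
of $\partial\Omega$ is needed. A {\it coefficient} is an essentially bounded
measurable function whose values are real symmetric $d\times d$ matrices. For
a coefficient $K$ on $\Omega$ we consider the problem
\begin{equation}\label{p1}
\nabla\cdot K\nabla u=\lambda\triangle u\quad\text{in }\Omega,
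\qquad u=0\quad\text{on }\partial\Omega,
\end{equation}
and the operators $\mathcal L,\mathcal A_K:H_0^1(\Omega)\to H^{-1}(\Omega)$,
\[
\langle\mathcal Lu,v\rangle=\int_\Omega\nabla v\cdot\nabla u,\qquad
\langle\mathcal A_Ku,v\rangle=\int_\Omega\nabla v\cdot K\nabla u .
\]
The generalized spectrum of~\eqref{p1} is the spectrum
$\spec(\mathcal L^{-1}\mathcal A_K)$ in $H_0^1(\Omega)$. It is real, since the
operator is self-adjoint in the inner product given by $\mathcal L$.

The essential range $\mathcal R(K)$ is the compact set of matrices $M$ such
that $\{\bm x;\ |K(\bm x)-M|<\varepsilon\}$ has positive measure for every
$\varepsilon>0$. Let $\kappa_{\min}(M)$ and $\kappa_{\max}(M)$ be the extreme
eigenvalues of $M$. For a compact set $\mathcal R$ of symmetric matrices put
\[
\Sigma(\mathcal R)=\bigcup_{M\in\mathcal R}[\kappa_{\min}(M),\kappa_{\max}(M)].
\]

\begin{thm}\label{t1}
Let $d\ge3$, let $K$ be a coefficient on $\Omega$, and let
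$\mathcal R=\mathcal R(K)$.
\begin{itemize}
\item[(i)] $\Sigma(\mathcal R)\subset\spec(\mathcal L^{-1}\mathcal A_K)
\subset\Conv\Sigma(\mathcal R)$.
\item[(ii)] For every real $\lambda\notin\Sigma(\mathcal R)$ and every
$\varepsilon>0$ there is a coefficient $\widetilde K$ such that
\[
\mathcal R(\widetilde K)=\mathcal R,\qquad
|\{\widetilde K\ne K\}|<\varepsilon,\qquad
\lambda\notin\spec(\mathcal L^{-1}\mathcal A_{\widetilde K}).
\]
\end{itemize}
Consequently,
\[
\bigcap_{\widetilde K:\ \mathcal R(\widetilde K)=\mathcal R}
\spec(\mathcal L^{-1}\mathcal A_{\widetilde K})=\Sigma(\mathcal R),
\]
and the formula
$\spec(\mathcal L^{-1}\mathcal A_{\widetilde K})=\Conv\Sigma(\mathcal R)$
holds for all $\widetilde K$ with essential range $\mathcal R$ if and only if
$\Sigma(\mathcal R)$ is an interval.
\end{thm}
\begin{proof}
Part (i) is Lemma~\ref{lem:incl}. Part (ii) is Lemma~\ref{lem:final}, which
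rests on Lemmas~\ref{lem:layer}--\ref{lem:elim}. The last two assertions
follow at once from (i) and (ii).
\end{proof}

If $K$ is continuous on $\overline\Omega$, then
$\mathcal R=K(\overline\Omega)$ is connected. Thus $\Sigma(\mathcal R)$ is an
interval, and we recover~\cite[Theorem~2.1]{P}. The choice
$\mathcal R=\{I,-I\}$, $\lambda=0$ gives the following statement.

\begin{cor}
Let $d\ge3$. Every measurable $\omega\subset\Omega$ with
$0<|\omega|<|\Omega|$ can be changed by a set of arbitrarily small measure so
that
\[
u\mapsto\nabla\cdot\big((1_{\Omega\setminus\omega}-1_\omega)\nabla u\big)
\]
becomes an isomorphism of $H_0^1(\Omega)$ onto $H^{-1}(\Omega)$.
\end{cor}

\subsection{Proof of the theorem}

All functions are real. We write $(\cdot,\cdot)_O$ and $\|\cdot\|_O$ for the
$L^2$ inner product and norm on $O$, and omit the subscript when $O$ is the
whole region under consideration.

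\begin{lem}\label{lem:incl}
Part (i) of Theorem~\ref{t1} holds.
\end{lem}
\begin{proof}
The Rayleigh quotient $(K\nabla u,\nabla u)/\|\nabla u\|^2$ lies in
$\Conv\Sigma(\mathcal R)$, which gives the second inclusion. For the first one
we use localized oscillations, as in~\cite{BNS}. Let $M\in\mathcal R$ and
$\lambda\in[\kappa_{\min}(M),\kappa_{\max}(M)]$, and choose a unit vector
$\bm\xi$ with $\bm\xi\cdot(M-\lambda I)\bm\xi=0$. Let $\varepsilon>0$. By the
Lebesgue density theorem there is a ball $D\subset\Omega$ with
$\|K-M\|_D^2\le\varepsilon^2|D|$. Take $\chi\in C_c^\infty(D)$ with
$0\le\chi\le1$ and $\|\chi\|^2\ge|D|/2$, and put
$u_n=n^{-1}\chi\sin(n\bm\xi\cdot\bm x)$. Then
\[
\lim_{n\to\infty}\|\nabla u_n\|^2\ge|D|/4,\qquad
\limsup_{n\to\infty}\|(K-M)\nabla u_n\|^2\le\varepsilon^2|D|.
\]
The functions
\[
\nabla\cdot(M-\lambda I)\nabla u_n
=2\cos(n\bm\xi\cdot\bm x)\,\bm\xi\cdot(M-\lambda I)\nabla\chi+O(1/n)
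\]
tend to zero weakly in $L^2(\Omega)$, hence strongly in $H^{-1}(\Omega)$. So
$\|(\mathcal A_K-\lambda\mathcal L)u_n\|_{H^{-1}}\le3\varepsilon\|\nabla u_n\|$
for large $n$. As $\varepsilon$ is arbitrary, $\lambda$ is in the spectrum.
\end{proof}

We turn to part (ii). Let $O$ be a bounded open set or $\R^d$, and let $V(O)$
be the completion of $C_c^\infty(O)$ in the norm $\|\nabla u\|$. By the Sobolev
and Rellich theorems, restriction to a bounded set is a compact map from
$V(O)$ to $L^2$. We call a coefficient $\sigma$ {\it well posed on $O$} if for
every $f\in L^2(O)^d$ there is exactly one $u\in V(O)$ with
\begin{equation}\label{weak}
(\sigma\nabla u,\nabla\phi)=(f,\nabla\phi)\qquad\text{for all }\phi\in V(O).
\end{equation}
The solution operator $G_\sigma f=\nabla u$ is then bounded and self-adjoint
in $L^2(O)^d$. By symmetry, $\sigma$ is well posed with $\|G_\sigma\|\le C$ as
soon as $\|\nabla u\|\le C\|f\|$ for all pairs $u,f$ satisfying~\eqref{weak}.
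A real $\lambda$ lies outside $\spec(\mathcal L^{-1}\mathcal A_K)$ exactly when
$K-\lambda I$ is well posed on $\Omega$.

The plan is as follows. A sign-changing coefficient can be made well posed by
surrounding its negative part with a layer of a large auxiliary material
(Lemma~\ref{lem:layer}). We then find finitely many auxiliary materials, each
of which can be imitated by an inclusion made of two admissible materials and
the auxiliary ones (Lemmas~\ref{lem:ell} and~\ref{lem:family}). Repeated
insertion of these inclusions eliminates the auxiliary materials and keeps the
solution operators bounded (Lemmas~\ref{lem:cube} and~\ref{lem:elim}).

\begin{lem}\label{lem:layer}
Let $D_l$ and $D_l'$ be finitely many open ellipsoids such that
$\overline{D_l}\subset D_l'$ and the sets $\overline{D_l'}\subset O$ are
disjoint. Put $D=\bigcup_lD_l$ and
$\Lambda=\bigcup_l(D_l'\setminus\overline{D_l})$. Let $0<\alpha\le\beta$, let
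$J\subset(6\beta,\infty)$ be an open interval, and let $t\mapsto\sigma_t$ be a
$C^1$ map from $J$ to the coefficients on $O$, normed by $L^\infty$. Assume
that $\partial_t\sigma_t\ge0$ and
\[
-\beta I\le\sigma_t\le-\alpha I\ \text{ in }D,\qquad
\sigma_t=tI\ \text{ in }\Lambda,\qquad
\sigma_t\ge\alpha I\ \text{ in }O\setminus D .
\]
Then $\sigma_t$ is well posed on $O$ for some $t\in J$. If $O=\R^d$, this
$\sigma_t$ is also well posed on all sufficiently large cubes $(-L,L)^d$, with
solution operators bounded independently of $L$.
\end{lem}
\begin{proof}
We start with the reflection argument of~\cite{BCC}. For $\bm x\in D$ near
$\partial D$, let $\bm x^*\in\Lambda$ be its mirror image along the normal. Put
$u^*(\bm x)=\chi(\bm x)u(\bm x^*)$ in $D$, where the smooth cut-off
$0\le\chi\le1$ equals $1$ near $\partial D$ and vanishes outside a thin
neighborhood of $\partial D$. The differential of the reflection is orthogonal
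on $\partial D$. Hence, if the neighborhood is thin enough,
\[
\|\nabla u^*\|_D^2\le3\|\nabla u\|_\Lambda^2+C\|u\|_\Lambda^2 .
\]
Let $\hat u=2u^*-u$ in $D$ and $\hat u=u$ elsewhere. The map $u\mapsto\hat u$
is bounded on $V(O)$. Young's inequality for the positive matrix $-\sigma_t$
in $D$ gives
\begin{align*}
(\sigma_t\nabla u,\nabla\hat u)
&\ge(\sigma_t\nabla u,\nabla u)_{O\setminus D}
+\tfrac\alpha2\|\nabla u\|_D^2-2\beta\|\nabla u^*\|_D^2\\
&\ge\min\{\tfrac\alpha2,\,t-6\beta\}\|\nabla u\|^2-2\beta C\|u\|_\Lambda^2 .
\end{align*}
Thus every solution of~\eqref{weak} with $\sigma=\sigma_t$ satisfies
\begin{equation}\label{gard}
\|\nabla u\|\le C_t\,(\|f\|+\|u\|_\Lambda).
\end{equation}
Since $u\mapsto u|_\Lambda$ is compact, the self-adjoint operator
$\mathcal B_t$ that represents the form $(\sigma_t\nabla u,\nabla\phi)$ in
$V(O)$ has closed range and finite-dimensional kernel.

Fix $s\in J$ and let $Z=\ker\mathcal B_s$. The form
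$(\partial_t\sigma_t|_{t=s}\nabla u,\nabla u)$ is positive definite on $Z$.
Indeed, if it vanishes at $u\in Z$, then $u$ equals a constant $c_l$ on each
$D_l'\setminus\overline{D_l}$. Testing the homogeneous equation with
$(u-c_l)1_{D_l}$ gives $\nabla u=0$ in $D$, and testing it with $u$ then gives
$u=0$. Now split $\mathcal B_t$ into blocks according to $Z\oplus Z^\perp$.
For $t$ near $s$, the block on $Z^\perp$ has a uniformly bounded inverse and
the off-diagonal blocks are $O(t-s)$. The Schur complement on $Z$ is therefore
$(t-s)(\mathcal D+o(1))$ with $\mathcal D$ positive definite. So
$\mathcal B_t$ is invertible for all $t\ne s$ close to $s$.

Let $O=\R^d$ and fix such a $t$. Since $\hat u=u$ outside $D$, the
estimate~\eqref{gard} holds with the same constant for the problems on all
large cubes. If the last assertion failed, there would be solutions $u_n$ on
cubes exhausting $\R^d$, with $\|\nabla u_n\|=1$ and data $\|f_n\|\to0$. Every
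weak limit point of $u_n$ in $V(\R^d)$ solves the homogeneous problem, so it is
zero. Then $\|u_n\|_\Lambda\to0$, which contradicts~\eqref{gard}.
\end{proof}

Let $\tau$ be a coefficient on an ellipsoid $Q$, let $S$ be a symmetric matrix,
and extend $\tau$ by $S$ outside $Q$. We say that $\tau$ is {\it equivalent to
$S$} if there are Lipschitz functions $U_{\bm e}$, depending linearly on
$\bm e\in\R^d$, such that
\[
\nabla\cdot\tau\nabla U_{\bm e}=0\ \text{ in }\R^d,\qquad
U_{\bm e}=\bm e\cdot\bm x\ \text{ outside }Q.
\]
The field $\tau\nabla U_{\bm e}-S\bm e$ is then divergence free and vanishes
outside $Q$. Hence
\begin{align}
(\tau\nabla U_{\bm e},\nabla\phi)_Q&=(S\bm e,\nabla\phi)_Q
&&\text{for }\phi\in H^1(Q),\label{neutral}\\
(\tau\nabla U_{\bm e},\nabla\phi)_Q&=|Q|\,\bm e\cdot S\bm e
&&\text{for }\phi\in\bm e\cdot\bm x+H_0^1(Q).\label{energy}
\end{align}
For a positive diagonal matrix $q=\diag(q_i)$ put
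$E(q)=\{\bm x;\ \sum_ix_i^2/q_i<1\}$. For $\bm z\in[0,\infty)^d$ define
\[
\mu(r)=\prod_{j=1}^d(1+rz_j)^{-1/2},\qquad \nu=\mu(1),\qquad
p_i=\frac12\int_0^1\frac{z_i\,\mu(r)}{1+rz_i}\,dr .
\]
Note that $\sum_ip_i=-\int_0^1\mu'=1-\nu$. The next lemma is classical,
see~\cite{T} and~\cite[Chapter~7]{M}. We prove it because we need it for
negative cores and with a bound on the gradients.

\begin{lem}\label{lem:ell}
{\rm(a)} Let a coefficient on $E(q)$ be equivalent to $c=\diag(c_i)$. Let
$m=\diag(m_i)>0$ and $\ell>0$, and fill the shell $E(q+\ell m)\setminus E(q)$
with $m$. Put $z_i=\ell m_i/q_i$ and assume that
$\psi_i:=1+p_i(c_i-m_i)/m_i\ne0$ for all $i$. Then the resulting coefficient on
$E(q+\ell m)$ is equivalent to $\diag(s_i)$, where
\begin{equation}\label{coat}
s_i=m_i+\nu\,(c_i-m_i)/\psi_i .
\end{equation}
In $E(q)$ the new function $U_{\bm e_i}$ is the old one divided by $\psi_i$. In
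the shell,
\begin{equation}\label{grad}
|\nabla U_{\bm e_i}|\le\big(1+2|c_i-m_i|/\kappa_{\min}(m)\big)/|\psi_i| .
\end{equation}
{\rm(b)} Every vector $\bm p$ with all $p_i>0$ and $\sum_ip_i<1$ is obtained
from some $\bm z\in(0,\infty)^d$.
\end{lem}
\begin{proof}
(a) After multiplying all materials by $\ell$, we may assume that $\ell=1$. In
the shell, define $r=r(\bm x)\in[0,1]$ by $\bm x\in\partial E(q+rm)$, and let
$\bm n=(q+rm)^{-1}\bm x$, which is normal to this ellipsoid. Implicit
differentiation gives
\[
\nabla r=\frac{2\bm n}{\bm n\cdot m\bm n},\qquad
\nabla\cdot m\nabla r=\frac2{\bm n\cdot m\bm n}\sum_j\frac{z_j}{1+rz_j}.
\]
Hence $U=x_i\psi(r)$ satisfies
\[
\nabla\cdot m\nabla U=\frac{4x_i}{\bm n\cdot m\bm n}
\Big[\psi''+\Big(\frac{z_i}{1+rz_i}-\frac{\mu'}{\mu}\Big)\psi'\Big].
\]
The bracket vanishes for the function given by
\[
\psi(0)=1,\qquad \psi'(r)=\frac{c_i-m_i}{m_i}\cdot\frac{z_i\,\mu(r)}{2(1+rz_i)}.
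\]
For this choice $\psi(1)=\psi_i$, and
\[
\nabla U=\psi\,\bm e_i+(c_i-m_i)\,\mu\,\frac{n_i\,\bm n}{\bm n\cdot m\bm n},
\qquad
\bm n\cdot m\nabla U=\big(m_i\psi+(c_i-m_i)\mu\big)\,n_i .
\]
At $r=0$ the value and the flux of $U$ are $x_i$ and $c_in_i$. They match those
of the old function $U_{\bm e_i}$. At $r=1$ they are $\psi_ix_i$ and
$\psi_is_in_i$. We join the pieces and divide by $\psi_i$. The formula for
$\nabla U$ gives~\eqref{grad}, because $0\le p_i\le1$ and $\mu\le1$.

(b) Substitute $z_j=e^{\xi_j}$ and put
$\Phi(\bm\xi)=\int_0^1(1-\mu(r))\,dr/r$. Then $\Phi\ge0$ and
$\partial\Phi/\partial\xi_i=p_i(\bm z)$. If $\xi_j>0$, then
\[
\Phi(\bm\xi)\ge\int_1^{e^{\xi_j}}\big(1-(1+r)^{-1/2}\big)\frac{dr}r\ge\xi_j-2 .
\]
So $\Phi(\bm\xi)\ge\max\{0,\xi_1,\dots,\xi_d\}-2$. For the prescribed $\bm p$,
the number $\bm p\cdot\bm\xi$ is a convex combination of $0,\xi_1,\dots,\xi_d$
with fixed positive weights. Therefore
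$\Phi(\bm\xi)-\bm p\cdot\bm\xi\to\infty$ as $|\bm\xi|\to\infty$. At a minimum
point of this function, $\nabla\Phi=\bm p$.
\end{proof}

In the next three lemmas, $B=-\diag(b_i)$ is a fixed negative definite diagonal
matrix. We call $I$ and $B$ the {\it final} materials. Auxiliary materials
carry labels, and we regard them as distinct from each other and from $I$ even
if some of the matrices coincide.

\begin{lem}\label{lem:family}
Let $t_0>1$. There is a finite family $\mathcal M$ of positive definite
auxiliary materials, including $t_0I$, and for each $M\in\mathcal M$ there are
a weight $w_M\ge1$ and a coefficient $\tau_M$ on an ellipsoid $Q_M$, equivalent
to $M$, with the following properties.
\begin{itemize}
\item[(a)] Up to a null set, $Q_M$ consists of two or three open layers. Each
is filled with a final or an auxiliary material, and at least one with a final
material.
\item[(b)] The coefficient $\tau_M$, extended by $M$, is well posed on all
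sufficiently large cubes $(-L,L)^d$, with solution operators bounded
independently of $L$.
\item[(c)] Let $w=1$ in the final layers and $w=w_{M'}$ in a layer filled with
$M'\in\mathcal M$. Then
\[
\int_{Q_M}w\,|\nabla U_{\bm e}|^2\le\tfrac23\,w_M|Q_M|\qquad\text{for }|\bm e|=1 .
\]
\end{itemize}
\end{lem}
\begin{proof}
Put $\beta=\max_ib_i$, $J=(6\beta+1,6\beta+2)$, $t_*=\max\{t_0,6\beta+2\}$, and
$X=2^d(t_*+d)$. The family will consist of diagonal matrices $S_1,\dots,S_d$
and of $T_k=t_kI$, $k=0,\dots,d$, where $t_1,\dots,t_d\in J$.

{\it Step 1: enlarging one entry at a time.}
Consider a core $c=B$ with a shell $m>0$ and $\ell=1$. With
$y_i=m_i/(m_i+b_i)\in(0,1)$ we have $\psi_i=1-p_i/y_i$, and~\eqref{coat} reads
\[
s_i=m_i\Big(1+\frac{\nu}{p_i-y_i}\Big).
\]
Fix $k$. There are numbers $\pi_i>0$ such that
\begin{equation}\label{dim}
\sum_i\pi_i=1,\qquad\pi_k=y_k,\qquad\pi_i\ne y_i\ \text{ for }i\ne k .
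\end{equation}
Indeed, the first two conditions define an open simplex of dimension
$d-2\ge1$, on which no coordinate $\pi_i$ with $i\ne k$ is constant. For small
$\nu>0$, the numbers
\[
p_k=y_k+\frac\nu X,\qquad p_i=\pi_i-\frac{\nu\,(1+1/X)}{d-1}\quad(i\ne k)
\]
are positive and have sum $1-\nu$. By Lemma~\ref{lem:ell}(b) they are realized
by some core $E(q)$. Then $s_k=(1+X)m_k$, and $s_i>m_i/2$ for $i\ne k$ if $\nu$
is small enough. Start from $S_0=I$ and apply this operation for
$k=1,\dots,d$, with $m=S_{k-1}$ and $S_k=\diag(s_i)$. We obtain cores $E(q^k)$
and matrices such that
\begin{equation}\label{large}
S_1,\dots,S_d>0,\qquad S_d>(t_*+d)I .
\end{equation}

{\it Step 2: thin layers.}
Keep $q^1,\dots,q^d$ fixed. For small $\eta\ge0$ and
$t_1,\dots,t_d\in\overline J$, we redefine $S_1,\dots,S_d$ successively. Put
$Q_{S_k}=E(q^k+S_{k-1})$ and
\[
\tau_{S_k}=\begin{cases}
B&\text{in }E(q^k-\eta I),\\
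T_k&\text{in }\Lambda_k=E(q^k)\setminus\overline{E(q^k-\eta I)},\\
S_{k-1}&\text{in }Q_{S_k}\setminus\overline{E(q^k)},
\end{cases}
\]
where $S_0=I$ is final. Apply Lemma~\ref{lem:ell}(a) first with $m=T_k$,
$\ell=\eta/t_k$, and then with $m=S_{k-1}$, $\ell=1$. Let $S_k$ be the
resulting equivalent matrix. For $\eta=0$ the first application has $\bm z=0$
and changes nothing, so we recover Step~1 for all $t_1,\dots,t_d$.

By continuity and compactness there is $\eta_0>0$ such that, for all
$\eta\le\eta_0$ and $t_1,\dots,t_d\in\overline J$, the numbers $\psi_i$ stay
away from zero and~\eqref{large} holds. By Lemma~\ref{lem:ell}(a) there is a
constant $\Gamma\ge t_*$, independent of these parameters, such that
$|\nabla U_{\bm e}|^2\le\Gamma$ in every $Q_{S_k}$ for $|\bm e|=1$. We now fix
$\eta\in(0,\eta_0]$ so small that
\begin{equation}\label{thin}
|\Lambda_k|\le(3\Gamma)^{-d-1}|E(q^k)|,\qquad k=1,\dots,d .
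\end{equation}

{\it Step 3: the choice of $t_1,\dots,t_d$.}
Suppose that $t_1,\dots,t_{k-1}$ have been chosen. Then $S_{k-1}$ and the three
layers of $Q_{S_k}$ are fixed, while $S_k=S_k(t)$ and $U_{\bm e}=U_{\bm e}^t$
depend smoothly on $t=t_k$. Using~\eqref{energy} for two values $t$ and $t'$
and subtracting, we get
\[
|Q_{S_k}|\;\bm e\cdot\big(S_k(t)-S_k(t')\big)\bm e
=(t-t')\,(\nabla U_{\bm e}^t,\nabla U_{\bm e}^{t'})_{\Lambda_k}.
\]
Hence $\partial_tS_k(t)\ge0$. Lemma~\ref{lem:layer} with $O=\R^d$ thus applies
to $\tau_{S_k}$ extended by $S_k(t)$. It gives $t_k\in J$ for which
$\tau_{S_k}$ has property (b).

{\it Step 4: closing the family.}
Let $t=t_k$ with $0\le k\le d$, so that $1<t\le t_*$. We use a core filled with
$S_d=\diag(c_i)$ and a shell filled with the final material $I$.
By~\eqref{coat}, the result is equivalent to $tI$ if
\[
p_i=\frac\nu{t-1}-\frac1{c_i-1},\qquad i=1,\dots,d .
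\]
The condition $\sum_ip_i=1-\nu$ holds for
\[
\frac\nu{t-1}=\frac{1+\sum_j(c_j-1)^{-1}}{t-1+d}.
\]
This $\nu$ is positive, and all $p_i$ are positive because $c_i>t+d$.
Lemma~\ref{lem:ell}(b) gives the required ellipsoid, and this defines
$\tau_{T_k}$. Since $\tau_{T_k}\ge I$, property (b) follows from the
Lax--Milgram lemma. For the same reason, \eqref{energy} shows that the mean of
$|\nabla U_{\bm e}|^2$ over $Q_{T_k}$ is at most $t\le\Gamma$ for $|\bm e|=1$.

{\it Step 5: the weights.}
Property (a) holds by construction. Put $w_{S_k}=(3\Gamma)^k$ and
$w_{T_k}=(3\Gamma)^{d+1}$. By~\eqref{thin}, the mean of
$w|\nabla U_{\bm e}|^2$ over $Q_{S_k}$ is at most
$\Gamma(3\Gamma)^{k-1}+\Gamma\le\frac23w_{S_k}$. Its mean over $Q_{T_k}$ is at
most $\Gamma(3\Gamma)^d=\frac13w_{T_k}$. This proves (c).
\end{proof}

Let $M\in\mathcal M$, and let $Y=(-L,L)^d\supset\overline{Q_M}$ be a cube on
which $\tau_M$ is well posed. For $v\in H^1(Y)$, let $Pv$ and $\widetilde Pv$
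be the functions in $v+H_0^1(Y)$ such that $\nabla\cdot M\nabla Pv=0$ and
$\nabla\cdot\tau_M\nabla\widetilde Pv=0$ in $Y$. The effect of the inclusion on
the exterior of $Y$ is described by the symmetric form
\[
\rho_Y(v,\phi)=(\tau_M\nabla\widetilde Pv,\nabla\widetilde P\phi)_Y
-(M\nabla Pv,\nabla P\phi)_Y .
\]
Let $\Pi_Y$ subtract from a vector field its mean over $Y$.

\begin{lem}\label{lem:cube}
For every $\delta>0$ and all sufficiently large $L$,
\[
|\rho_Y(v,\phi)|\le\delta\,\|\Pi_Y\nabla v\|_Y\,\|\Pi_Y\nabla\phi\|_Y,
\qquad v,\phi\in H^1(Y).
\]
\end{lem}
\begin{proof}
Write $\tau=\tau_M$ and $Q=Q_M$, and let $G_\tau$ be the solution operator on
$Y$. The differences $\widetilde Pv-Pv$ and $\widetilde P\phi-P\phi$ lie in
$H_0^1(Y)$. Therefore
\[
\rho_Y(v,\phi)=((\tau-M)\nabla\widetilde Pv,\nabla P\phi)_Q,\qquad
\nabla\widetilde Pv=\nabla Pv-G_\tau\big((\tau-M)\nabla Pv\big).
\]
The components of $\nabla Pv$ and $\nabla P\phi$ solve an elliptic equation
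with constant coefficients in $Y$, so they have the mean value property on
ellipsoids. Together with Lemma~\ref{lem:family}(b), this gives
\[
|\rho_Y(v,\phi)|\le C\|\nabla Pv\|_Q\|\nabla P\phi\|_Q
\le C'L^{-d}\|\nabla v\|_Y\|\nabla\phi\|_Y,
\]
with $C$ and $C'$ independent of $L$. If $v=\bm e\cdot\bm x$, then $Pv=v$ and
$\widetilde Pv=U_{\bm e}$, so
$\rho_Y(v,\phi)=(\tau\nabla U_{\bm e}-M\bm e,\nabla\phi)_Y=0$
by~\eqref{neutral}. We may thus subtract linear functions from $v$ and $\phi$
before applying the estimate.
\end{proof}

\begin{lem}\label{lem:elim}
Let $t_0>1$, and let $\sigma_0$ be well posed on $\Omega$ and equal to $t_0I$
on an open set $\Lambda\subset\Omega$. Then there is a coefficient
$\sigma_\infty$, well posed on $\Omega$, that equals $\sigma_0$ outside
$\Lambda$ and takes only the values $I$ and $B$ in $\Lambda$.
\end{lem}
\begin{proof}
Take the family $\mathcal M$ from Lemma~\ref{lem:family}. Choose $\gamma>0$
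such that $M\ge\gamma^{-1}I$ for all $M\in\mathcal M$, and put
$\delta=1/(2\gamma+2)$. Fix one cube $Y$ on which Lemma~\ref{lem:cube} holds
with this $\delta$ for all $M$. The set $Y\setminus\overline{Q_M}$ is filled
with $M$ and receives the weight $w=w_M$. By Lemma~\ref{lem:family}(c) there is
$\theta<1$ such that
\begin{equation}\label{contr}
\int_Yw\,|\nabla U_{\bm e}|^2\le\theta\,w_M|Y|
\qquad\text{for }M\in\mathcal M,\ |\bm e|=1 .
\end{equation}
The constants $C$ and $C_1$ below depend only on the data fixed so far.

{\it Step 1: refinement.}
Consider a coefficient $\sigma$ on $\Omega$ together with disjoint open sets
$H_M\subset\Omega$, $M\in\mathcal M$, such that $\sigma=M$ in $H_M$. Put
$H=\bigcup_MH_M$, $w=w_M$ in $H_M$, and $w=1$ outside $H$. We say that $\sigma$
{\it has the bound $N$} if it is well posed on $\Omega$ and $G=G_\sigma$
satisfies
\begin{equation}\label{bound}
|(Gf,f)|\le N\int_\Omega\frac{|f|^2}{w}\qquad\text{for all }f\in L^2(\Omega)^d.
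\end{equation}
Since $G$ is self-adjoint and $w\ge1$, this implies $\|G\|\le N$.

Let $\zeta>0$. By subdividing Whitney cubes, we split each $H_M$, up to a null
set, into countably many disjoint open axis-parallel cubes $Y_j$ with
\begin{equation}\label{whit}
\operatorname{diam}Y_j\le\zeta\dist(Y_j,\partial H_M).
\end{equation}
In each $Y_j\subset H_M$ we replace $\sigma$ by a translated and scaled copy of
$\tau_M|_Y$. This gives a coefficient $\sigma'$, new open sets $H_M'$ filled
with the auxiliary materials, their union $H'\subset H$, and a new weight $w'$.
By Lemma~\ref{lem:family}(a), $|H'|\le c_0|H|$ with a fixed $c_0<1$. In
Steps~2--4 we prove the following claim.

\smallskip
{\it There is a constant $C_1$ with the following property. If $\sigma$ has a
bound $N\ge C_1/(1-\theta)$, if $0<\varepsilon\le1$, and if $\zeta$ is small
enough, then $\sigma'$ has the bound $N+C_1\varepsilon^2$.}
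\smallskip

{\it Step 2: oscillations of solutions within the cubes.}
Let $\Pi$ be the orthogonal projection in $L^2(\Omega)^d$ that acts as
$\Pi_{Y_j}$ in each $Y_j$ and as zero outside $H$. We show that, for small
$\zeta$,
\begin{equation}\label{osc}
\|\Pi Gg\|\le\gamma\|g\|_H+\varepsilon\|g\|\qquad\text{for all }g\in L^2(\Omega)^d.
\end{equation}
Let $G_H$ be the solution operator of $\sigma$ on $H$. Since
$\sigma\ge\gamma^{-1}I$ there, $\|G_Hg\|_H\le\gamma\|g\|_H$. In $H_M$, the field
$F=Gg-G_Hg$ is the gradient of a solution of $\nabla\cdot M\nabla u=0$, so its
components solve the same equation. The Poincar\'e inequality in the cubes,
\eqref{whit}, and the Caccioppoli inequality give
\[
\|\Pi F\|^2\le C\zeta^2\sum_M\int_{H_M}\dist(\bm x,\partial H_M)^2|\nabla F|^2
\le C\zeta^2\|F\|_H^2\le C\zeta^2(N+\gamma)^2\|g\|^2 .
\]
Thus~\eqref{osc} holds once $C\zeta^2(N+\gamma)^2\le\varepsilon^2$.

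{\it Step 3: reduction to the old coefficient.}
Let $W=V(\bigcup_jY_j)\subset H_0^1(\Omega)$. Let $\widetilde G$ act in each
$Y_j$ as the solution operator of $\sigma'$ on $Y_j$, and as zero outside $H$.
This operator is self-adjoint, and $\|\widetilde G\|\le C$ by scale invariance.
For $\phi\in H_0^1(\Omega)$, define $P\phi$ and $\widetilde P\phi$ cube by cube
as before, leaving $\phi$ unchanged outside $H$. Both functions lie in
$\phi+W$, and
$\nabla\widetilde P\phi=\nabla\phi-\widetilde G(\sigma'\nabla\phi)$.

Let $u$ and $f$ satisfy~\eqref{weak} on $\Omega$ with the coefficient
$\sigma'$. Put
\[
v=Pu,\qquad g=f-\sigma'\widetilde Gf .
\]
Then $g=f$ outside $H$ and $\|g\|_H\le C\|f\|_H$. Self-adjointness of
$\widetilde G$ gives
\begin{equation}\label{dual}
(g,\nabla\phi)_{Y_j}=(f,\nabla\widetilde P\phi)_{Y_j}\qquad\text{for }\phi\in H^1(Y_j).
\end{equation}
Since $\widetilde Pv=\widetilde Pu$ and
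$\widetilde G(\sigma'\nabla u)=\widetilde Gf$, we have
\begin{equation}\label{split}
\nabla u=\widetilde Gf+\nabla\widetilde Pv,\qquad
(f,\nabla u)=(f,\widetilde Gf)+(g,\nabla v).
\end{equation}
Test the equation for $u$ with $\widetilde P\phi$, where
$\phi\in H_0^1(\Omega)$. As $u-\widetilde Pv\in W$ and $v=Pv$, we obtain
\[
(g,\nabla\phi)=(\sigma'\nabla\widetilde Pv,\nabla\widetilde P\phi)
=(\sigma\nabla v,\nabla\phi)+\sum_j\rho_{Y_j}(v,\phi).
\]
By Lemma~\ref{lem:cube} and scaling, the last sum is at most
$\delta\|\Pi\nabla v\|\,\|\Pi\nabla\phi\|$ in absolute value. By the Riesz
theorem it equals $(h,\nabla\phi)$ for a field $h=\Pi h$ with
$\|h\|\le\delta\|\Pi\nabla v\|$. Hence
\begin{equation}\label{old}
\nabla v=G(g-h).
\end{equation}

{\it Step 4: the new bound.}
Put $a=\gamma\|g\|_H+\varepsilon\|g\|$. From~\eqref{osc} and~\eqref{old},
\[
\|h\|\le\delta a+\delta(\gamma+1)\|h\|=\delta a+\tfrac12\|h\|,
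\]
so $\|h\|\le a$. By~\eqref{split} and~\eqref{old} we get
$\|\nabla u\|\le C(1+N)\|f\|$. Thus $\sigma'$ is well posed.

It remains to estimate $(f,\nabla u)=(G_{\sigma'}f,f)$. With $\bar g=g-\Pi g$,
\[
(g,\nabla v)=(G\bar g,\bar g)+(\Pi G\bar g,\Pi g)+(\Pi Gg,\Pi g-h).
\]
By~\eqref{osc}, both $\|\Pi G\bar g\|$ and $\|\Pi Gg\|$ are at most $a$, and
$\|\Pi g\|\le\|g\|_H$. The last two terms are therefore bounded in absolute
value by $2a\|g\|_H+a^2$ in total. With~\eqref{split} this yields
\begin{equation}\label{almost}
|(f,\nabla u)|\le|(G\bar g,\bar g)|+C\|f\|_H^2+C\varepsilon^2\|f\|^2 .
\end{equation}
The constant here is independent of $N$, $H$, $\zeta$, and $\varepsilon$.

Outside $H$ we have $\bar g=f$ and $w=w'=1$. In a cube $Y_j\subset H_M$, the
field $\bar g$ is the mean of $g$. Take $\phi=\bm e\cdot\bm x$ with $|\bm e|=1$
in~\eqref{dual}. Then $\nabla\widetilde P\phi$ is the rescaled field
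$\nabla U_{\bm e}$, and the Cauchy--Schwarz inequality with~\eqref{contr} gives
\[
|Y_j|^2\,|\bar g\cdot\bm e|^2\le\theta\,w_M|Y_j|\int_{Y_j}\frac{|f|^2}{w'}.
\]
Maximizing over $\bm e$, we get
$\int_{Y_j}|\bar g|^2/w\le\theta\int_{Y_j}|f|^2/w'$. Let $C_1$ be the constant
from~\eqref{almost} multiplied by $\max_Mw_M$. Then~\eqref{bound}
and~\eqref{almost} imply
\[
|(f,\nabla u)|\le N\int_{\Omega\setminus H}\frac{|f|^2}{w'}
+(\theta N+C_1)\int_H\frac{|f|^2}{w'}
+C_1\varepsilon^2\int_\Omega\frac{|f|^2}{w'} .
\]
Since $\theta N+C_1\le N$, the claim follows.

{\it Step 5: the limit.}
Start from $\sigma_0$, with $H_{T_0}=\Lambda$ and all other $H_M$ empty. It has
some bound $N_0\ge C_1/(1-\theta)$. Refine repeatedly, taking
$\varepsilon=2^{-n}$ in the $n$th refinement. The resulting coefficients
$\sigma_n$ are uniformly bounded, and $\|G_{\sigma_n}\|\le N_0+C_1$. The sets
filled with auxiliary materials decrease to a null set, and final materials are
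never replaced. So $\sigma_n$ converges almost everywhere to a coefficient
$\sigma_\infty$ of the required form. If $u$ and $f$ satisfy~\eqref{weak} for
$\sigma_\infty$, then
\[
\nabla u=G_{\sigma_n}\big(f+(\sigma_n-\sigma_\infty)\nabla u\big).
\]
Dominated convergence gives $\|\nabla u\|\le(N_0+C_1)\|f\|$, so
$\sigma_\infty$ is well posed.
\end{proof}

\begin{lem}\label{lem:final}
Part (ii) of Theorem~\ref{t1} holds.
\end{lem}
\begin{proof}
Put $\sigma=K-\lambda I$. Since $\lambda\notin\Sigma(\mathcal R)$, every matrix
in $\mathcal R(\sigma)$ is definite. Thus $\mathcal R(\sigma)$ is the union of a
compact set $\mathcal R_+$ of positive definite matrices and a compact set
$\mathcal R_-$ of negative definite ones. We have to make $\sigma$ well posed by
a change on a set of small measure that preserves the essential range. If one
of the sets $\mathcal R_\pm$ is empty, no change is needed.

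Otherwise choose $A\in\mathcal R_+$ and $B\in\mathcal R_-$. An invertible linear
substitution $\bm x\mapsto Z\bm x$ replaces each value $M$ of a coefficient by
$ZMZ^T$. It preserves well-posedness and multiplies all measures by one
constant. We may therefore assume that $A=I$ and that $B$ is diagonal.

Let $\Omega_-=\{\bm x;\ \sigma(\bm x)\in\mathcal R_-\}$. By the regularity of
Lebesgue measure and the Vitali covering theorem, there is a nonempty finite
union $D$ of open balls with disjoint closures in $\Omega$ such that
$|D\setminus\Omega_-|+|\Omega_-\setminus D|<\varepsilon/3$. Surround the balls
by thin shells as in Lemma~\ref{lem:layer}, so that their union $\Lambda$ has
measure less than $\varepsilon/3$. Choose two balls $D_-\subset D$ and
$D_+\subset\Omega\setminus\overline{D\cup\Lambda}$ of total measure less than
$\varepsilon/3$.

We change $\sigma$ in three stages. First we set it equal to $B$ in
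$D\setminus\Omega_-$ and to $I$ in $\Omega_-\setminus D$. Next we replace it in
$D_\pm$ by a coefficient with essential range $\mathcal R_\pm$, for instance by
assigning the terms of a dense sequence in $\mathcal R_\pm$ to countably many
concentric shells. Last we set it equal to $tI$ in $\Lambda$. The coefficients
$\sigma_t$ obtained in this way satisfy the assumptions of
Lemma~\ref{lem:layer} for large $t$. Hence $\sigma_{t_0}$ is well posed on
$\Omega$ for some $t_0>1$.

Lemma~\ref{lem:elim} now gives a well-posed coefficient $\sigma_\infty$ with
values in $\mathcal R_+\cup\mathcal R_-$. Because of its values in $D_\pm$, its
essential range is this whole set. It differs from $\sigma$ on a set of measure
less than $\varepsilon$. Returning to the original variables, we put
$\widetilde K=\sigma_\infty+\lambda I$.
\end{proof}

\section{Discussion}

Theorem~\ref{t1} shows that, for $d\ge3$, the values of a measurable tensor
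force the set $\Sigma(\mathcal R)$ into the spectrum and force no other point.
The new ingredients are the closed family of materials in
Lemma~\ref{lem:family} and the weighted bound in Lemma~\ref{lem:elim}, which
takes the place of coercivity. The decisive use of the dimension is
in~\eqref{dim}: an ellipsoid can be resonant in one direction and nonresonant
in all the others. In the plane, $\pi_1=y_1$ forces $\pi_2=y_2$ whenever
$y_1+y_2=1$, for example for the materials $I$ and $-I$. Our construction
therefore does not cover $d=2$.

In general the coefficient $\widetilde K$ has to depend on $\lambda$. To see
this, let $K=1_\omega I$ with $0<|\omega|<|\Omega|$, so that
$\Sigma(\mathcal R)=\{0,1\}$. If the spectrum were $\{0,1\}$, then
$\mathcal L^{-1}\mathcal A_K$ would be an orthogonal projection. Projecting
$1_\omega\nabla u$ onto the gradients would then preserve its norm, so
$1_\omega\nabla u$ would be a gradient for every $u\in H_0^1(\Omega)$. Taking
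$u=x_i$ locally, we would get $\partial_j1_\omega=0$ for all $j\ne i$ and all
$i$. This is impossible in a connected $\Omega$.

We have not settled the following questions. Can any finite set disjoint from
$\Sigma(\mathcal R)$ be removed from the spectrum by a single coefficient? How
wide can a spectral gap around the midpoint of two scalar values be? How is
such a gap reflected in the eigenvalues of finite element matrices, which
resolve only finitely many scales of the coefficient?

\end{document}
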